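\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\coeff}{\boldsymbol{\alpha}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Dset}{\mathfrak{D}}
\newcommand{\Mset}{\mathfrak{M}}
\newcommand{\Pset}{\mathfrak{P}}
\newcommand{\Kset}{\mathfrak{K}}
\newcommand{\Sph}{\mathfrak{S}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\Risk}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{On Fast Rates for Dictionary Learning with $\ell_p^q$ Penalties}
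\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dictionary of $d$ atoms in $\RR^m$ is usually learned by minimizing the average cost of coding $n$ training signals. When the coefficients are penalized by the $q$-th power of an $\ell_p$-norm, the excess risk is known to be of order at most $\sqrt{md\log n/n}$ for all $p,q>0$. We ask for which exponents learning really is this slow, and answer up to logarithmic factors for $m\ge3$. For a dictionary of fixed size, the minimax rate is $1/n$ if $p=2\le q$ and $d\ge m$, and $1/\sqrt n$ in every other nontrivial case. If $p>1$ and sufficiently many atoms are used, with the Lipschitz constant of the cost held fixed, the rate improves on $1/\sqrt n$ exactly when $q\ge p$. It then reaches $1/n$ for $p\in\{2,\frac43,\frac65,\dots\}$. For the remaining $p>1$ we determine the rate for signals whose density on the sphere is bounded above and below. When $m\ge4$, its exponent lies strictly between $1/2$ and $1$.
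\end{abstract}

\noindent\textbf{Keywords:} Dictionary learning, excess risk, fast rates, minimax lower bounds

\section{Introduction}

A synthesis dictionary $\D\in\RR^{m\times d}$ describes a signal $\x\in\RR^m$ through an approximation $\x\approx\D\coeff$. The quality of the best description is measured by
\begin{equation}\label{eq:cost}
f_\x(\D)\coloneqq\min_{\coeff\in\RR^d}\ \tfrac12\|\x-\D\coeff\|_2^2+\|\coeff/\lambda\|_p^q ,
\end{equation}
where $p,q,\lambda>0$. Given independent training signals from a distribution in the unit ball, one looks for a dictionary with unit norm atoms whose expected cost is close to the smallest possible.

Seibert, Kleinsteuber, Gribonval, Jenatton and Bach \cite{seibert} bound the excess cost of the empirical minimizer by a multiple of $\sqrt{md\log n/n}$. Their estimate treats all penalties alike. The exponents enter only through the logarithm of the Lipschitz constant $L=2^{-1/q}\Lambda$, where
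\begin{equation}
\Lambda\coloneqq\lambda\, d^{(1-1/p)_+}.
\end{equation}
This raises the question studied here: \emph{can the choice of $p$ and $q$ change the rate at which a dictionary is learned?}

We consider both a fixed number of atoms and a number that is large compared with $n$. In the second regime we take $p>1$ and hold $\Lambda$, equivalently $L$, fixed. Under this scaling, repeating every atom leaves \eqref{eq:cost} unchanged. With $r=p/(p-1)$, the minimax rates are as follows, up to logarithms.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
penalty & fixed $d\ge m$ & large $d$\\\hline
$p>1$, $q<p$ & $n^{-1/2}$ & $n^{-1/2}$\\
$q\ge p=2$ & $n^{-1}$ & $n^{-1}$\\
$q\ge p\in\{\frac43,\frac65,\dots\}$ & $n^{-1/2}$ & $n^{-1}$\\
$q\ge p>1$, any other $p$ & $n^{-1/2}$ & $n^{-\frac{m+2r-2}{2m+2r-5}}$
\end{tabular}
\end{center}
The bottom right entry refers to densities on the sphere that are bounded above and below. For arbitrary distributions we prove a somewhat weaker upper bound there, which is still polynomially smaller than $n^{-1/2}$. All other entries refer to arbitrary distributions in the ball. For fixed $d$, the cases $p\le1$ and $d<m$ have rate $n^{-1/2}$.

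Earlier generalization bounds for dictionary learning include \cite{gribonval,maurer,vainsencher,liu}. The fast rates in \cite{vainsencher} compare the expected cost with a multiple, larger than one, of the empirical cost. They do not give a fast rate for the excess risk when the optimal cost is positive. The lower bounds in \cite{jung} concern the recovery of a generating dictionary. For vector quantization, the minimax rate is $n^{-1/2}$ \cite{bll}, and faster rates hold under a margin condition \cite{levrard}.

Our proofs adapt several known ideas. Other factorization models and shallow networks become convex at large width \cite{bmp,bach,dorrell}, and for $p=q=2$ convexity in $\D\D^\top$ is familiar from \cite{aep}. The links between convexity and fast rates, and between multiple minimizers and slow rates, appear in \cite{lbw,mendelson}. Our covering argument and our use of spherical harmonics follow work on the approximation of zonoids \cite{blm,matousek}, which was extended to integer exponents in \cite{llw,siegel}. The gain from controlling gradients as well as function values parallels the estimation of transport maps in \cite{hr}.

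\section{Problem Statement \& Notation}

Vectors and matrices are bold, and sets are written in blackletter. The Euclidean norm is $\|\cdot\|$, the standard basis is $\e_1,\dots,\e_m$, and $\sigma$ is the uniform probability measure on the unit sphere $\Sph$. We assume $m,n\ge3$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m,p,q,\Lambda$ and may change from line to line.

Let $\Dset$ be the set of dictionaries with $d$ unit norm atoms, and $\Pset$ the set of distributions in the unit ball. The subset $\Pset_0$ consists of the distributions on $\Sph$ whose density with respect to $\sigma$ lies in $[\frac12,2]$. Note that $0\le f_\x\le\frac12$ on the ball. The risk and the excess risk are
\[
R_\PP(\D)\coloneqq\EE_{\x\sim\PP}f_\x(\D),\qquad
\Exc_\PP(\D)\coloneqq R_\PP(\D)-\min_{\Dset}R_\PP .
\]
We write $\D^\star$ for a minimizer of $R_\PP$ and $\hat\D$ for a measurable minimizer of $\frac1n\sum_i f_{\x_i}(\D)$. The quantity to be determined is
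\begin{equation}
\Risk_n(\mathfrak Q)\coloneqq\inf_{\tilde\D}\ \sup_{\PP\in\mathfrak Q}\ \EE\,\Exc_\PP(\tilde\D),
\qquad \mathfrak Q\in\{\Pset,\Pset_0\},
\end{equation}
where $\tilde\D$ ranges over all rules, possibly randomized, that map $n$ samples to $\Dset$.

One trivial situation must be excluded. Define
\[
\varphi(b)\coloneqq\min_{t\ge0}\ \tfrac12(1-\Lambda bt)_+^2+t^q,\qquad 0\le b\le1 .
\]
A code with $\|\coeff/\lambda\|_p=t$ satisfies $\|\D\coeff\|\le\Lambda t$. It therefore lowers the quadratic term in \eqref{eq:cost} by at most $\frac12-\frac12(1-\Lambda t)_+^2$. If $\varphi(1)=\frac12$, the zero code is always optimal and there is nothing to learn. \emph{We assume throughout that $\varphi(1)<\frac12$}, which is automatic for $q>1$.

The function $\varphi$ is continuous and nonincreasing, and it is strictly decreasing where it is below $\frac12$. If $q\le1$, then $\varphi(b)=\frac12$ for $\Lambda b\le1$. If $q>1$, then for $b>0$
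\begin{equation}\label{eq:phi}
0<\tfrac12-\varphi(b)\le\max_{t\ge0}(\Lambda bt-t^q)=\gamma b^{q'},
\qquad q'\coloneqq\tfrac q{q-1},\quad\gamma\coloneqq(q-1)(\Lambda/q)^{q'} .
\end{equation}

\section{Excess Risk Results}

We first extend the cost from dictionaries to measures on the sphere and show that it is convex when $q\ge p$. Next we construct the distributions that give the lower bounds. We then compare dictionaries with measures and bound the covering numbers independently of $d$. The main theorems combine these steps.

\subsection{Convexity Property}

Let $p>1$, and put
\[
r\coloneqq\frac p{p-1},\qquad s\coloneqq r+\frac m2 .
\]
We say that $r$ is even if it is an even integer. Let $\Mset$ be the set of probability measures on $\Sph$. For $\mu\in\Mset$ define
\begin{equation}\label{eq:measure}
f_\x(\mu)\coloneqq\min_{a\in L_p(\mu)}\ \tfrac12\Big\|\x-\Lambda\!\int a(\uu)\,\uu\,d\mu(\uu)\Big\|^2+\|a\|_{L_p(\mu)}^q .
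\end{equation}
We identify a dictionary with atoms $\uu_1,\dots,\uu_d$ with the measure $\frac1d\sum_j\delta_{\uu_j}$. Repeated atoms are best given equal coefficients, so the substitution $\alpha_j=\Lambda a(\uu_j)/d$ shows that \eqref{eq:cost} and \eqref{eq:measure} agree.

The compact convex set $\Kset_\mu\coloneqq\{\int a\,\uu\,d\mu:\|a\|_{L_p(\mu)}\le1\}$ has support function $b_\mu\coloneqq\Phi_\mu^{1/r}$, where
\[
\Phi_\mu(\y)\coloneqq\int|\langle\uu,\y\rangle|^r\,d\mu(\uu).
\]
The mean $\tau_0\coloneqq\int\Phi_\mu\,d\sigma$ is the same for all $\mu$. We have
\begin{equation}\label{eq:dist}
f_\x(\mu)=\min_{t\ge0}\ \tfrac12\operatorname{dist}(\x,t\Lambda\Kset_\mu)^2+t^q .
\end{equation}
For $\|\x\|\le1$, the optimal $t$ and the corresponding distance are at most $1$. Hence the cost is $C$-Lipschitz in $\Kset_\mu$ for the Hausdorff distance. It is jointly continuous in $(\x,\mu)$, and $R_\PP$ attains its minimum on the weakly compact set $\Mset$. Projecting onto a unit vector $\vv$ in \eqref{eq:dist} gives
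\begin{equation}\label{eq:proj}
f_\vv(\mu)\ge\varphi(b_\mu(\vv)),\qquad\text{with equality if }b_\mu(\vv)\vv\in\Kset_\mu .
\end{equation}

For $q>1$, the map $\x\mapsto f_\x(\mu)$ is the Moreau envelope of a convex function. The optimal reconstruction $\z_\x(\mu)=\Lambda\int a\,\uu\,d\mu$ is then unique, and the gradient $\nabla_\x f_\x(\mu)=\x-\z_\x(\mu)$ is $1$-Lipschitz. Fenchel duality gives
\begin{equation}\label{eq:dual}
f_\x(\mu)=\max_\y\ \langle\x,\y\rangle-\tfrac12\|\y\|^2-\Psi_\mu(\y),\qquad
\Psi_\mu\coloneqq\gamma\,\Phi_\mu^{q'/r}.
\end{equation}
The maximizer is the residual $\y=\x-\z_\x(\mu)$, and it is characterized by $\x=\y+\nabla\Psi_\mu(\y)$.

\begin{proposition}\label{prop:convex}
Let $q\ge p>1$, $\|\x\|\le1$, $\mu_0,\mu_1\in\Mset$ and $\z_i=\z_\x(\mu_i)$. Then
\begin{align}
f_\x\big(\tfrac{\mu_0+\mu_1}2\big)&\le\tfrac12f_\x(\mu_0)+\tfrac12f_\x(\mu_1)-\tfrac18\|\z_0-\z_1\|^2,\label{eq:mid}\\
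|f_\x(\mu_0)-f_\x(\mu_1)|&\le\|\z_0-\z_1\|\le1 .\label{eq:lip}
\end{align}
\end{proposition}

\begin{proof}
Let $a_i$ be optimal codes, with norms $t_i$, and let $\mu=(\mu_0+\mu_1)/2$. Let $a$ be the density of $(a_0\mu_0+a_1\mu_1)/2$ with respect to $\mu$. It reconstructs $(\z_0+\z_1)/2$, and Jensen's inequality gives
\[
\|a\|_{L_p(\mu)}^q\le\big(\tfrac12t_0^p+\tfrac12t_1^p\big)^{q/p}\le\tfrac12t_0^q+\tfrac12t_1^q .
\]
The last step uses $q\ge p$. Now \eqref{eq:mid} follows from the parallelogram law.

An optimal code cannot be improved by rescaling, so $qt_i^q=\langle\x-\z_i,\z_i\rangle$. Thus $\z_i$ lies in the ball with diameter $[\mathbf 0,\x]$, and $f_\x(\mu_i)$ is the value at $\z_i$ of
\[
\z\mapsto\tfrac12\|\x-\z\|^2+\tfrac1q\langle\x-\z,\z\rangle .
\]
The gradient of this function is $-(1-\frac1q)(\x-\z)-\frac1q\z$, which has norm at most $1$ on that ball. This proves \eqref{eq:lip}.
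\end{proof}

Taking expectations in \eqref{eq:mid}, we obtain for $q\ge p>1$
\begin{equation}\label{eq:growth}
\EE\|\z_\x(\mu_0)-\z_\x(\mu_1)\|^2\le4\Big(R_\PP(\mu_0)+R_\PP(\mu_1)-2\min_\Mset R_\PP\Big).
\end{equation}
For any $p>1$ and $q>0$, the loss from using only $d$ atoms is measured by
\[
\Delta_d\coloneqq\sup_{\PP\in\Pset}\Big(\min_\Dset R_\PP-\min_\Mset R_\PP\Big).
\]

\subsection{Probability Distributions}

Say that a class, either $\Dset$ or $\Mset$, \emph{has a tie} if some $\PP\in\Pset$ has two risk minimizers in that class whose costs differ with positive $\PP$-probability. The following is a standard two-point argument, cf.\ \cite{lbw,mendelson}.

\begin{lemma}\label{lem:tie}
If a class has a tie, the minimax excess risk over $\Pset$, relative to that class, is at least $c/\sqrt n$. Here $c>0$ depends only on the tie.
\end{lemma}

\begin{proof}
Let $\mu_0,\mu_1$ be the two minimizers and $h(\x)=f_\x(\mu_0)-f_\x(\mu_1)$. Then $\EE h=0$ and $|h|\le\frac12$, so $\PP_\pm=(1\pm h/\sqrt n)\PP$ belong to $\Pset$. For every $\mu$ in the class, the excess risks under $\PP_+$ and $\PP_-$ add up to at least
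\[
2R_\PP(\mu)-R_{\PP_+}(\mu_1)-R_{\PP_-}(\mu_0)\ge\EE h^2/\sqrt n .
\]
Moreover, $\mathrm{KL}(\PP_+^n\|\PP_-^n)\le n\chi^2(\PP_+\|\PP_-)\le2$, so $\int\min(d\PP_+^n,d\PP_-^n)\ge\frac12e^{-2}$ by \cite[Lemma~2.6]{tsybakov}. Integrating the sum of the two excess risks against this minimum proves the claim.
\end{proof}

\begin{proposition}\label{prop:ties}
\emph{(i)} If $p>1$ and $q<p$, then $\Mset$ has a tie.
\emph{(ii)} If $p\ne2$ or $d<m$, then $\Dset$ has a tie.
\end{proposition}

\begin{proof}
Suppose that the class in question has no tie. We draw two consequences and then reach a contradiction in each case.

\emph{Symmetry, for $\Dset$.} Suppose that $R_\PP$ is invariant under a group of orthogonal maps. Mix $\PP$ with a small multiple of the uniform distribution on the ball. Every group element sends minimizers for the mixture to minimizers, so their cost functions are invariant on the whole ball. Letting the added mass tend to zero yields a minimizer of $R_\PP$ with an invariant cost function.

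If $p,q>1$, its function $\Phi$ is invariant too. Indeed, by \eqref{eq:dual}, every small $\y$ equals $\nabla_\x f_\x$ at some interior point $\x$ of the ball, and then $\Psi(\y)=\langle\x,\y\rangle-\frac12\|\y\|^2-f_\x$. By homogeneity, the cost function determines $\Phi$.

\emph{Continuity, for either class when $p>1$.} Let $\QQ$ be either $\delta_{\e_2}$ or the uniform distribution on the unit circle in $\operatorname{span}(\e_2,\e_3)$. For $0<w<1$ put
\[
\PP_w=(1-w)\delta_{\e_1}+w\QQ .
\]
All minimizers for $\PP_w$ have the same cost $A(w)$ at $\e_1$. By compactness, $A$ is continuous and tends to the smallest possible value $\varphi(1)$ as $w\to0$.

By \eqref{eq:proj}, the value $\varphi(1)$ is attained only if all atoms are $\pm\e_1$. The $\QQ$-risk is then $\frac12$, whereas that of $\delta_{\e_2}$ is smaller. Hence $A(w)>\varphi(1)$ for $w$ near $1$. By the intermediate value theorem, there are minimizers $\mu$ for suitable $\PP_w$ whose cost at $\e_1$ exceeds $\varphi(1)$ by an arbitrarily small positive amount. For these, \eqref{eq:proj} forces $b_\mu(\e_1)$ to be close to $1$. Writing $\uu'$ for the projection of $\uu$ onto $\e_1^\perp$, we conclude that
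\begin{equation}\label{eq:thin}
\beta\coloneqq\Big(\int\|\uu'\|^r\,d\mu\Big)^{1/r}\quad\text{can be made positive and arbitrarily small.}
\end{equation}

\emph{Case 1: $p>1\ge q$, either class.} Take $\QQ=\delta_{\e_2}$ and $\mu$ as in \eqref{eq:thin}, with $\Lambda\beta\le1$. Since $b_\mu(\e_2)\le\beta$, we have $f_{\e_2}(\mu)=\frac12$. Thus $\delta_{\e_1}$ has strictly smaller risk than $\mu$, a contradiction.

\emph{Case 2: $1<q<p$, class $\Mset$.} Take $\QQ$ uniform on the circle, $\mu$ as in \eqref{eq:thin}, and put $M_t=\int|v_2|^t\,d\QQ(\vv)$. Rotations of the circle's plane preserve $\PP_w$. As there is no tie, $f_\vv(\mu)$ is constant on the circle. Since $\int\Phi_\mu\,d\QQ\le M_r\beta^r$, some point of the circle has $b_\mu(\vv)\le M_r^{1/r}\beta$. By \eqref{eq:phi} and \eqref{eq:proj},
\[
\tfrac12-R_\QQ(\mu)\le\gamma M_r^{q'/r}\beta^{q'} .
\]
Let $\mu'$ be the law of $u_1\e_1\pm\|\uu'\|\e_2$, where $\uu\sim\mu$ and the sign is independent and uniform. The planar set $\Kset_{\mu'}$ is symmetric about both axes, so it contains $b_\mu(\e_1)\e_1$ and $\pm\beta\e_2$. In particular $f_{\e_1}(\mu')\le f_{\e_1}(\mu)$. Reconstructing $\vv$ by $\operatorname{sign}(v_2)\,t\Lambda\beta\e_2$, with $t=(\Lambda\beta|v_2|/q)^{q'-1}$, gives
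\[
\tfrac12-R_\QQ(\mu')\ge\gamma M_{q'}\beta^{q'}-C\beta^{2q'} .
\]
Now $q<p$ means $q'>r$, so $M_{q'}>M_r^{q'/r}$. For small $\beta$, the measure $\mu'$ is strictly better than $\mu$. This proves (i). The remaining cases concern $\Dset$.

\emph{Case 3: $p\le1$.} Symmetry, applied to $\PP=\sigma$, gives a dictionary whose cost is constant on $\Sph$. The cost at an atom is at most $\varphi(1)$. On the other hand, $\|\coeff\|_1\le\|\coeff\|_p$ implies $f_\vv\ge\varphi(\max_j|\langle\uu_j,\vv\rangle|)$ on $\Sph$. This exceeds $\varphi(1)$ when $\vv$ is parallel to no atom.

\emph{Case 4: $p,q>1$, and $d<m$ or $r$ is not even.} Symmetry gives a dictionary with $\Phi(\y)=\tau_0\|\y\|^r$. If $d<m$, however, $\Phi$ vanishes at a nonzero vector. If $r$ is not even, $\Phi$ fails to be smooth at a generic point of $\uu_1^\perp$.

\emph{Case 5: $q>1$, $r\ge4$ is even, and $d\ge m$.} Take $\QQ=\delta_{\e_2}$. Let $\D^1$ consist of $d-1$ copies of $\e_1$ and one copy of $\e_2$. Its costs at these two signals are
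\[
A_1=\varphi\big((1-1/d)^{1/r}\big),\qquad A_2=\varphi(d^{-1/r}).
\]
As $w\to1$, the atoms of a minimizer tend to $\pm\e_2$, so $A(w)\to\frac12$. Since $\varphi(1)<A_1<\frac12$, there is a first $w_0\in(0,1)$ with $A(w_0)=A_1$.

The cost is even in $\x$, so reflection of the first coordinate preserves $R_{\PP_w}$. For $w<w_0$, choose a minimizer $\D_w$ whose function $\Phi$ is invariant under this reflection. From $A(w)<A_1$ and \eqref{eq:proj},
\begin{equation}\label{eq:strict}
\Phi_{\D_w}(\e_1)>1-1/d .
\end{equation}
Pass to a subsequence along which $\D_w$ converges as $w\uparrow w_0$. The limit is optimal for $\PP_{w_0}$ and has cost $A_1$ at $\e_1$, so its cost at $\e_2$ is at most $A_2$. It therefore satisfies $\Phi(\e_1)\ge1-1/d$ and $\Phi(\e_2)\ge1/d$. As $r>2$, a unit vector has $|u_1|^r+|u_2|^r\le1$, with equality only at $\pm\e_1,\pm\e_2$. The limit is thus $\D^1$, up to signs and order.

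Write $u_{ji}$ for coordinate $i$ of atom $j$ of $\D_w$, numbering the atoms so that the last tends to $\pm\e_2$. Then $S=\sum_{j<d}u_{j2}^2\to0$. By reflection invariance, the coefficient of $y_1y_2^{r-1}$ in the polynomial $\Phi_{\D_w}$ vanishes, that is, $\sum_ju_{j1}u_{j2}^{r-1}=0$. Eventually this gives $|u_{d1}|\le2S$, and hence
\[
d\,\Phi_{\D_w}(\e_1)\le d-1-S+(2S)^r\le d-1 .
\]
This contradicts \eqref{eq:strict}.
\end{proof}

For $q\ge p>1$, Proposition~\ref{prop:convex} rules out ties in $\Mset$. The lower bound then comes from smooth perturbations of $\sigma$. Define
\begin{equation}\label{eq:kappa0}
\kappa_0\coloneqq1\ \text{ if $r$ is even},\qquad
\kappa_0\coloneqq\frac{m+2r-2}{2m+2r-5}\ \text{ otherwise.}
\end{equation}

\begin{proposition}\label{prop:fano}
If $q\ge p>1$, then $\Risk_n(\Pset_0)\ge c\,n^{-\kappa_0}-\Delta_d$.
\end{proposition}

\begin{proof}
\emph{A family of perturbations.} The operator $T\xi(\vv)=\int|\langle\uu,\vv\rangle|^r\xi(\uu)\,d\sigma(\uu)$ multiplies spherical harmonics of even degree $j$ by
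\[
\tau_j=\tau_0\prod_{i=0}^{j/2-1}\frac{r-2i}{r+m+2i},
\]
as follows from the Funk--Hecke formula \cite{rubin}. Thus $\tau_2\ne0$. If $r$ is not even, then $cj^{-s}\le|\tau_j|\le Cj^{-s}$ for all even $j\ge2$.

Put $k=1$ if $r$ is even, and $k=\lfloor n^{1/(2m+2r-5)}\rfloor$ otherwise. Let $\mathfrak V\subset L_2(\sigma)$ be spanned by the harmonics of even degree in $(k,2k]$. Its dimension $N\ge5$ is comparable to $k^{m-1}$. We claim that there is a set $\Xi\subset\mathfrak V$ with $|\Xi|\ge e^N$ and
\begin{equation}\label{eq:packing}
\|\xi\|_\infty\le1,\qquad\|T\xi\|_\infty\le k^{-s},\qquad\|\xi-\xi'\|_{L_2(\sigma)}\ge c\quad(\xi\ne\xi'\in\Xi).
\end{equation}
By Bernstein's inequality on great circles, the supremum norm of an element of $\mathfrak V$ is at most twice its largest modulus on a geodesic $1/(4k)$-net. Such a net has at most $CN$ points. Let $\xi$ be Gaussian in $\mathfrak V$ with covariance $N^{-1}\mathrm{Id}$. By rotation invariance, $\xi(\vv)$ and $k^sT\xi(\vv)$ have variance at most $C$.

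By \v Sid\'ak's inequality \cite{sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The first two conditions in \eqref{eq:packing} therefore hold with probability at least $e^{-CN}$. A ball of radius $c$ has probability at most $(\sqrt e\,c)^N$. For small $c$, a maximal $c$-separated family satisfying those two conditions proves the claim.

Let $\epsilon=c_1\sqrt{k^{m-1}/n}$, where $c_1$ is a sufficiently small constant. Our choice of $k$ gives $\epsilon\le c_1$ and $\epsilon k^{s-2}\le c_1$. Consequently,
\[
\mu_\xi\coloneqq(1+\epsilon k^{s-2}\xi)\,\sigma\in\Mset,\qquad
\Phi_\xi=\tau_0+\epsilon k^{s-2}T\xi\quad\text{on }\Sph .
\]
Bernstein's inequality gives $\|\Phi_\xi-\tau_0\|_{C^2(\Sph)}\le C\epsilon$.

\emph{A distribution for which $\mu_\xi$ is optimal.} For $\vv\in\Sph$, choose $t=t_\xi(\vv)>0$ so that
\[
X_\xi(\vv)\coloneqq t\vv+\nabla\Psi_\xi(t\vv)=t\vv+t^{q'-1}\nabla\Psi_\xi(\vv)
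\]
has norm one. Since $\langle\vv,\nabla\Psi_\xi(\vv)\rangle=q'\Psi_\xi(\vv)>0$, this norm increases from $0$ to $\infty$ with positive derivative in $t$. Hence $t$ is unique and depends smoothly on $(\vv,\nabla\Psi_\xi(\vv))$. For $\xi=0$, it is a constant $t_0$ and $X_0$ is the identity. It follows that
\[
\|t_\xi-t_0\|_\infty+\|X_\xi-\mathrm{id}\|_{C^1(\Sph)}\le C\epsilon .
\]
In particular, $X_\xi$ is a diffeomorphism of $\Sph$ with Jacobian $1+O(\epsilon)$.

Put $\theta=q'/r\le1$. Let $\PP_\xi$ be the law of $X_\xi(\vv)$ when $\vv$ has density proportional to $t_\xi(\vv)^{-q'}\Phi_\xi(\vv)^{1-\theta}$. The density of $\PP_\xi$ is $1+O(\epsilon)$, so $\PP_\xi\in\Pset_0$ and $\mathrm{KL}(\PP_\xi\|\sigma)\le C\epsilon^2$.

At $\x=X_\xi(\vv)$, the maximizer in \eqref{eq:dual} for $\mu_\xi$ is $t\vv$. Using the same vector for an arbitrary $\mu\in\Mset$, and then the concavity of the $\theta$-th power, we get
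\[
f_\x(\mu)-f_\x(\mu_\xi)\ge\gamma t^{q'}\big(\Phi_\xi^\theta-\Phi_\mu^\theta\big)(\vv)
\ge\gamma\theta\,t^{q'}\Phi_\xi(\vv)^{\theta-1}\big(\Phi_\xi-\Phi_\mu\big)(\vv).
\]
The expectation of the right side is proportional to $\int(\Phi_\xi-\Phi_\mu)\,d\sigma=0$. Thus $\mu_\xi$ minimizes $R_{\PP_\xi}$ over $\Mset$. By \eqref{eq:growth}, every $\D\in\Dset$ satisfies
\begin{equation}\label{eq:reduce}
\Exc_{\PP_\xi}(\D)\ge\tfrac18\int\|\z_\x(\D)-\z_\x(\mu_\xi)\|^2\,d\sigma(\x)-\Delta_d .
\end{equation}

\emph{Separation.} Let $\y=t\vv$ and $\y'$ be the residuals of $\x=X_\xi(\vv)$ for $\mu_\xi$ and $\mu_{\xi'}$. Both lie in a fixed annulus around the sphere of radius $t_0$, on which $\nabla\Psi_{\xi'}$ is $C$-Lipschitz. From $\y+\nabla\Psi_\xi(\y)=\y'+\nabla\Psi_{\xi'}(\y')$ and homogeneity,
\[
\|\nabla\Psi_\xi(\vv)-\nabla\Psi_{\xi'}(\vv)\|\le C\|\y-\y'\|=C\|\z_\x(\mu_\xi)-\z_\x(\mu_{\xi'})\| .
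\]
The same estimate holds with $\Phi$ in place of $\Psi$, because $\Phi=(\Psi/\gamma)^{1/\theta}$ and $\Psi(\vv)=\langle\vv,\nabla\Psi(\vv)\rangle/q'$ is bounded away from zero. Integrating and using \eqref{eq:packing},
\[
\int\|\z_\x(\mu_\xi)-\z_\x(\mu_{\xi'})\|^2\,d\sigma
\ge c\int\|\nabla(\Phi_\xi-\Phi_{\xi'})\|^2\,d\sigma
\ge ck^2(\epsilon k^{s-2})^2k^{-2s}=c\,\epsilon^2k^{-2}.
\]
For small $c_1$ we have $n\,\mathrm{KL}(\PP_\xi\|\sigma)\le N/4$. By Fano's inequality \cite{tsybakov}, every estimator of a uniformly chosen $\xi\in\Xi$ errs with probability at least $\frac12$. Apply this to the estimator that selects the function $\x\mapsto\z_\x(\mu_\xi)$ closest to $\x\mapsto\z_\x(\tilde\D)$ in $L_2(\sigma)$. Then \eqref{eq:reduce} gives $\Risk_n(\Pset_0)\ge c\,k^{m-3}/n-\Delta_d$, which proves the claim.
\end{proof}

\subsection{Role of the Constraint Set}

The unit norm constraint forces all atoms to carry the same weight $1/d$. We first bound the resulting loss.

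\begin{proposition}\label{prop:gap}
Let $p>1$. Then $\Delta_d\le C/\sqrt d$. If $q=p$, then $\Delta_d\le C/d$. If $p=2$ and $d\ge m$, then $\Delta_d=0$.
\end{proposition}

\begin{proof}
Fix $\mu\in\Mset$. Put $J=\lceil4rm^{r/2}\sqrt d\,\rceil$ and $d'=d-mJ$. We may assume $d'\ge d/2$, since otherwise $d$ is bounded. For independent $\uu_j\sim\mu$, symmetrization and the contraction inequality give
\[
\EE\sup_{\y\in\Sph}\Big|\sum_{j\le d'}|\langle\uu_j,\y\rangle|^r-d'\Phi_\mu(\y)\Big|\le4r\sqrt d .
\]
Choose atoms satisfying this bound, and add $J$ copies of each $\e_i$ to form $\D$. As $\sum_i|y_i|^r\ge m^{-r/2}$ on $\Sph$, we have $d\,\Phi_\D\ge d'\Phi_\mu$. By \eqref{eq:dist},
\[
f_\x(\D)\le(d/d')^{q/r}f_\x(\mu)\le f_\x(\mu)+C/\sqrt d .
\]

If $q=p$, the optimal code in \eqref{eq:measure} satisfies $p|a(\uu)|^{p-1}=\Lambda|\langle\uu,\x-\z\rangle|\le\Lambda$. Draw all $d$ atoms from $\mu$ and use $\alpha_j=\Lambda a(\uu_j)/d$. The penalty and the reconstruction are unbiased, and the latter has variance at most $C/d$. Averaging over $\x$ and the atoms gives the second claim.

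If $p=2$, then $\Phi_\mu(\y)=\y^\top\mathbf S\y$ for a positive semidefinite matrix $\mathbf S$ of trace one. For $d\ge m$, the Schur--Horn theorem provides a $d\times d$ Gram matrix with unit diagonal and the same nonzero eigenvalues as $d\mathbf S$. Hence $d\mathbf S=\D\D^\top$ for some $\D\in\Dset$, and $\Phi_\D=\Phi_\mu$.
\end{proof}

A covering of $\Dset$ itself becomes too large as $d$ grows, so we cover the cost functions instead. Define
\begin{equation}\label{eq:omega}
\omega\coloneqq0\ \text{ if $r$ is even},\qquad\omega\coloneqq\frac{m-1}s<2\ \text{ otherwise},
\qquad H(\epsilon)\coloneqq\epsilon^{-\omega}\log^2(e/\epsilon).
\end{equation}
We use the cutting lemma \cite{cf}: given finitely many hyperplanes in $\RR^{m-1}$ and $0<\eta<1$, the space can be subdivided into $O_m(\eta^{1-m})$ possibly unbounded simplices, the interior of each meeting at most a fraction $\eta$ of the hyperplanes.

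\begin{proposition}\label{prop:cover}
Let $p>1$ and $0<\epsilon\le1$. For every $d$, the functions $\x\mapsto f_\x(\D)$, $\D\in\Dset$, have an $\epsilon$-net of size at most $\exp(CH(\epsilon))$ in the supremum norm on the unit ball.
\end{proposition}

\begin{proof}
\emph{Reduction to $\Phi$.} It suffices to cover the sets $\Kset_\mu$, for finitely supported $\mu$, in Hausdorff distance. By density we may assume that they have nonempty interior. John's theorem gives $\Kset_\mu=\mathbf B\Kset_{\mu'}$, where $\mathbf B$ is a matrix, $\mu'\in\Mset$ is finitely supported, and $\max_\Sph b_{\mu'}\le\sqrt m\min_\Sph b_{\mu'}$. Here $\mu'$ is obtained by transforming, normalizing and reweighting the atoms of $\mu$.

It follows that $\Phi_{\mu'}\ge\tau_0m^{-r/2}$ on $\Sph$ and $\|\mathbf B\|\le C$. The matrices have an $\epsilon$-net of size $(C/\epsilon)^{m^2}$, and taking $r$-th roots is Lipschitz on the range of $\Phi_{\mu'}$. It therefore suffices to cover the functions $\Phi_\mu$, for finitely supported $\mu$, to accuracy $C\epsilon$ on $\Sph$.

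If $r$ is even, these functions form a bounded set of polynomials of degree $r$, and we are done. Otherwise, by homogeneity, it suffices to cover them on each facet $\mathfrak F$ of $[-1,1]^m$. They are uniformly Lipschitz there, so we may restrict them to a fixed grid $\mathfrak Y\subset\mathfrak F$ of mesh $\epsilon$. Put $\eta=\epsilon^{1/s}$, $k=\lceil\eta^{1-m}\rceil$ and $J=\lceil r\rceil$.

\emph{Approximation on intervals.} Let $\pi$ be the centered Cauchy distribution with scale $\eta$. On every interval $I$ of length at most $C\eta$, there is a polynomial $P$ of degree at most $J$ with
\begin{equation}\label{eq:taylor}
\sup_{t\in I}\big||t|^r-P(t)\big|^2\le C\eta^{2r}\pi(I).
\end{equation}
To see this, rescale to $\eta=1$. If $I$ meets $[-1,1]$, Taylor expansion of degree $J-1$ has error at most $C|I|^r$, and $\pi(I)\ge c|I|$. If $I$ is at distance $t_1\ge1$ from the origin, expansion of degree $J$ has error at most $C|I|^{J+1}t_1^{r-J-1}\le C|I|/t_1$, and $\pi(I)\ge c|I|/t_1^2$.

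\emph{A partition adapted to $\mu$.} Draw a hyperplane in the affine hull of $\mathfrak F$ as follows. With probability $\frac12$, take the possibly empty set $\{\y:\langle\uu,\y\rangle=t\}$, where $\uu\sim\mu$ and $t\sim\pi$. Otherwise take $\{\y:y_i=t\}$, with a uniformly chosen free coordinate $i$ and $t$ uniform in $[-1,1]$.

Only finitely many normal directions occur. By the Glivenko--Cantelli theorem, a large sample approximates the crossing probabilities of all convex sets to within $\eta/2$. Apply the cutting lemma to such a sample with parameter $\eta/2$, intersect the simplices with $\mathfrak F$, and discard those with empty interior. This covers $\mathfrak F$ by at most $Ck$ convex cells $\mathfrak F_j$ satisfying
\[
\operatorname{diam}\mathfrak F_j\le C\eta,\qquad
\int\pi\big(\{\langle\uu,\y\rangle:\y\in\mathfrak F_j\}\big)\,d\mu(\uu)\le2\eta .
\]
Assign each grid point to one cell. By \eqref{eq:taylor}, on each cell we can write $|\langle\uu,\y\rangle|^r=P_\uu(\y)+E_\uu(\y)$, where $P_\uu$ has degree at most $J$ and
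\[
|E_\uu(\y)|\le C\eta^r,\qquad\int E_\uu(\y)^2\,d\mu(\uu)\le C\eta^{2r+1}.
\]

\emph{Sampling and counting.} Let $\bar\mu$ be the empirical measure of $\lceil k\log(e/\epsilon)\rceil$ independent draws from $\mu$. By Bernstein's tail bound and a union bound over $\mathfrak Y$, some outcome satisfies
\[
\max_{\y\in\mathfrak Y}\Big|\int E_\uu(\y)\,d(\mu-\bar\mu)(\uu)\Big|
\le C\Big(\sqrt{\eta^{2r+1}/k}+\eta^r/k\Big)\le C\eta^s=C\epsilon .
\]
On the grid, $\Phi_\mu$ is therefore within $C\epsilon$ of the sum of $\Phi_{\bar\mu}$ and a bounded piecewise polynomial.

A simplex cuts out one of at most $(C/\epsilon)^C$ subsets of $\mathfrak Y$. On each subset, the bounded polynomials of degree at most $J$ have an $\epsilon$-net of size $(C/\epsilon)^C$. This leaves $\exp(Ck\log(e/\epsilon))$ choices for the piecewise polynomial. Rounding the atoms of $\bar\mu$ to an $\epsilon$-net of $\Sph$ leaves $\exp(Ck\log^2(e/\epsilon))$ choices for $\Phi_{\bar\mu}$. Finally, $k\le2\epsilon^{-\omega}$.
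\end{proof}

\subsection{Main Result}

Recall $\kappa_0$ from \eqref{eq:kappa0} and $\omega$ from \eqref{eq:omega}, and put $\kappa\coloneqq2/(2+\omega)$. Thus $\kappa=1$ if $r$ is even, and $\kappa=\frac{m+2r}{2m+2r-1}>\frac12$ otherwise.

\begin{theorem}\label{thm:large}
Let $p>1$. There are constants $c,C,C_0$, depending only on $m,p,q,\Lambda$, with the following properties. Suppose that $d\ge C_0n^2$, or that $q=p$ and $d\ge C_0n$, or that $p=2$ and $d\ge m$.
\begin{enumerate}
\item[(a)] If $q<p$, then $c/\sqrt n\le\Risk_n(\Pset)\le C/\sqrt n$.
\item[(b)] If $q\ge p$ and $r$ is even, then $c/n\le\Risk_n(\Pset_0)\le\Risk_n(\Pset)\le C\log^2n/n$.
\item[(c)] If $q\ge p$ and $r$ is not even, then
\[
c\,n^{-\kappa_0}\le\Risk_n(\Pset_0)\le C\Big(\frac{\log^2n}n\Big)^{\kappa_0},\qquad
\Risk_n(\Pset)\le C\Big(\frac{\log^2n}n\Big)^{\kappa}.
\]
\end{enumerate}
The empirical minimizer attains all the upper bounds. Moreover, if $q\ge p$, then for every $d$ and every $\PP\in\Pset$,
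\begin{equation}\label{eq:alld}
\EE\,\Exc_\PP(\hat\D)\le C\Big(\frac{\log^2n}n\Big)^{\kappa}+C\,\frac{\log(ed)}{d^{(2-\omega)/8}\sqrt n}.
\end{equation}
\end{theorem}

In \eqref{eq:alld}, the coefficient of $n^{-1/2}$ tends to zero as atoms are added. In the bound of \cite{seibert}, with the same $L$, it grows like $\sqrt d$.

\begin{proof}
By Proposition~\ref{prop:gap}, the hypotheses on $d$ make $n\Delta_d$ as small as we wish, provided $C_0$ is large. Excess risks relative to $\Mset$ and to $\Dset$ differ by at most $\Delta_d$. The lower bound in (a) thus follows from Lemma~\ref{lem:tie} and Proposition~\ref{prop:ties}(i). Those in (b) and (c) follow from Proposition~\ref{prop:fano}.

\emph{Empirical process bounds.} Write $\nu_nh=\frac1n\sum_ih(\x_i)-\EE h$. Consider a class of functions with $\EE h^2\le\delta^2\le1$ and $|h|\le M$, whose covering numbers in the supremum norm are at most $\exp(CH(\epsilon))$. Since $\omega<2$, its bracketing entropy integral is at most $C\delta\sqrt{H(\delta)}$. By \cite[Lemma~3.4.2]{vw},
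\begin{equation}\label{eq:maximal}
\EE\sup_h|\nu_nh|\le C\Big(\delta\sqrt{H(\delta)/n}+MH(\delta)/n\Big).
\end{equation}
If $M\le1$, Talagrand's inequality \cite{bousquet} gives, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:talagrand}
\sup_h|\nu_nh|\le2\,\EE\sup_h|\nu_nh|+C\big(\delta\sqrt{t/n}+t/n\big).
\end{equation}
Let $h_\D(\x)=f_\x(\D)-f_\x(\D^\star)$. Empirical optimality implies $\Exc_\PP(\hat\D)\le|\nu_nh_{\hat\D}|$. Proposition~\ref{prop:cover} and \eqref{eq:maximal}, with $\delta=M=1$, prove the upper bound in (a).

\emph{Localization.} From now on let $q\ge p$. Define
\[
\varrho(\D)^2=\EE\|\z_\x(\D)-\z_\x(\D^\star)\|^2,\qquad
Z(\delta)=\sup_{\varrho(\D)\le\delta}|\nu_nh_\D| .
\]
By \eqref{eq:lip} and \eqref{eq:growth}, we have $\varrho\le1$ and
\begin{equation}\label{eq:bernstein}
\EE h_\D^2\le\EE\|\nabla h_\D\|^2=\varrho(\D)^2\le4\Exc_\PP(\D)+8\Delta_d .
\end{equation}
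Suppose that some $\delta_n\in[\sqrt{\log n/n},1]$ satisfies
\begin{equation}\label{eq:modulus}
\EE Z(\delta)\le C\delta\,\delta_n\qquad(\delta\ge\delta_n).
\end{equation}
It is enough to check this for $\delta\le1$, since $Z$ is constant beyond $1$. We claim that, for a large constant $C_1$,
\begin{equation}\label{eq:local}
\EE\,\Exc_\PP(\hat\D)\le\EE Z(\delta_0)+1/n\qquad
\text{whenever }\delta_0\ge\max\{C_1\delta_n,4\sqrt{\Delta_d}\}.
\end{equation}
Indeed, if $\varrho(\hat\D)>\delta_0$, then $\delta/2<\varrho(\hat\D)\le\delta$ for one of at most $n$ values $\delta=2^j\delta_0$, $j\ge1$. By \eqref{eq:bernstein},
\[
Z(\delta)\ge\Exc_\PP(\hat\D)\ge\varrho(\hat\D)^2/8>\delta^2/32 .
\]
For each such $\delta$, however, \eqref{eq:talagrand} and \eqref{eq:modulus} give $Z(\delta)\le C\delta\delta_n\le\delta^2/32$ with probability at least $1-n^{-2}$. Thus $\varrho(\hat\D)\le\delta_0$ with probability at least $1-1/n$, which proves \eqref{eq:local}. When $\Delta_d\le1/n$, we obtain $\EE\,\Exc_\PP(\hat\D)\le C\delta_n^2$.

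\emph{Arbitrary distributions.} Take $\delta_n^2=(\log^2n/n)^\kappa$, so that $H(\delta_n)/n\le C\delta_n^2$. As $H$ is decreasing, \eqref{eq:maximal} gives
\[
\EE Z(\delta)\le C\delta\sqrt{H(\delta)/n}\le C\delta\,\delta_n\qquad(\delta_n\le\delta\le1).
\]
This proves the upper bounds on $\Risk_n(\Pset)$ in (b) and (c). For general $d$, Proposition~\ref{prop:gap} allows $\delta_0=C\max\{\delta_n,d^{-1/4}\}$ in \eqref{eq:local}. The first inequality of the last display then yields \eqref{eq:alld}.

\emph{Distributions in $\Pset_0$.} Suppose that $r$ is not even. Put
\[
\eta=\Big(\frac{\log^2n}n\Big)^{1/(2m+2r-5)},\qquad\delta_n=\eta^{s-1},\qquad\text{so that}\qquad
\delta_n^2=\eta^{3-m}\,\frac{\log^2n}n=\Big(\frac{\log^2n}n\Big)^{\kappa_0}.
\]
Let $\delta_n\le\delta\le1$ and $h=h_\D$ with $\varrho(\D)\le\delta$. By \eqref{eq:bernstein}, $\int(h^2+\|\nabla h\|^2)\,d\sigma\le4\delta^2$. Split $h=\Pi h+(h-\Pi h)$, where $\Pi$ is the heat semigroup on $\Sph$ at time $\eta^2$.

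Harmonics of degree $j$ have Laplace eigenvalue $j(j+m-2)$ and multiplicity at most $C(1+j)^{m-2}$. Every harmonic $Y$ of unit norm in $L_2(\sigma)$ satisfies $\EE(\nu_nY)^2\le2/n$. Expanding $h$ and applying the Cauchy--Schwarz inequality gives
\[
\EE\sup_h|\nu_n\Pi h|\le\frac{C\delta}{\sqrt n}\Big(\sum_{j\ge0}(1+j)^{m-4}e^{-2\eta^2j^2}\Big)^{1/2}
\le C\delta\sqrt{\frac{\eta^{3-m}\log(e/\eta)}n}\le C\delta\,\delta_n .
\]
The same expansion shows that $\EE(h-\Pi h)^2\le4\eta^2\delta^2$.

Under the heat kernel started at $\x$, the endpoint $\x'$ has mean $e^{-(m-1)\eta^2}\x$. Both $\|\EE\x'-\x\|$ and $\EE\|\x'-\x\|^2$ are therefore at most $C\eta^2$. Since $\nabla h$ is bounded by $1$ on the ball and is $2$-Lipschitz, $\|h-\Pi h\|_\infty\le C\eta^2$.

The operator $\Pi$ is a contraction in the supremum norm, so \eqref{eq:maximal} applies to the functions $(h-\Pi h)/2$, with radius $\eta\delta$ and $M=C\eta^2$. As $H(\eta\delta)\le H(\eta^s)\le C\eta^{1-m}\log^2n$, we get
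\[
\EE\sup_h|\nu_n(h-\Pi h)|\le C\delta\,\delta_n+C\delta_n^2 .
\]
Thus \eqref{eq:modulus} holds, which completes the proof of (c).
\end{proof}

\begin{theorem}\label{thm:fixed}
Fix $p,q,\lambda>0$ and $d\ge1$, and allow the constants to depend on $d$ as well. If $p=2\le q$ and $d\ge m$, then
\[
\frac cn\le\Risk_n(\Pset)\le C\,\frac{\log^2n}n .
\]
In every other case,
\[
\frac c{\sqrt n}\le\Risk_n(\Pset)\le C\sqrt{\frac{\log n}n}.
\]
\end{theorem}

\begin{proof}
For $p=2$ and $d\ge m$, apply parts (a) and (b) of Theorem~\ref{thm:large}. Otherwise, Proposition~\ref{prop:ties}(ii) and Lemma~\ref{lem:tie} give the lower bound. The main theorem of \cite{seibert} gives $\EE\sup_\D|\frac1n\sum_if_{\x_i}(\D)-R_\PP(\D)|\le C\sqrt{\log n/n}$, and the excess risk of $\hat\D$ is at most twice this supremum.
\end{proof}

The following example shows how sensitive the rate is to both exponents.

\begin{example}
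Let $m=4$ and $\Lambda=2$, and ignore logarithms. Take $q=p$ and $d\ge C_0n$. For $p=\frac43,\frac32,2,3$, the minimax rates over $\Pset_0$ are, respectively,
\[
n^{-1},\qquad n^{-8/9},\qquad n^{-1},\qquad n^{-5/6}.
\]
The first and third rates also hold over $\Pset$, while the other two lower bounds rule out the rate $1/n$ there. If the norm itself is used as the penalty, that is $q=1$, and $d\ge C_0n^2$, all four minimax rates over $\Pset$ are $n^{-1/2}$.
\end{example}

\section{Conclusion}

The exponents of the penalty decide how fast a dictionary can be learned. At a fixed size, the known rate $n^{-1/2}$ is optimal up to logarithms unless $p=2\le q$ and $d\ge m$. In particular, it is optimal for all nontrivial sparsity promoting penalties with $p\le1$. For large dictionaries and $p>1$, faster learning is possible exactly when $q\ge p$. In dimension $m\ge4$, the rate is then $1/n$ exactly when $p/(p-1)$ is an even integer.

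One exponent remains undetermined. In case (c) of Theorem~\ref{thm:large}, we have found the rate over $\Pset_0$, but have placed the exponent over all of $\Pset$ only between $\kappa$ and $\kappa_0$. We have also not tracked the dependence of the constants on $m$ or addressed the computation of $\hat\D$.

\begin{thebibliography}{99}\small

\bibitem{seibert} M. Seibert, M. Kleinsteuber, R. Gribonval, R. Jenatton, and F. Bach, ``On the sample complexity of sparse dictionary learning,'' \emph{IEEE Workshop on Statistical Signal Processing}, 2014. arXiv:1403.5112.

\bibitem{gribonval} R. Gribonval, R. Jenatton, F. Bach, M. Kleinsteuber, and M. Seibert, ``Sample complexity of dictionary learning and other matrix factorizations,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{maurer} A. Maurer and M. Pontil, ``$K$-dimensional coding schemes in Hilbert spaces,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

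\bibitem{vainsencher} D. Vainsencher, S. Mannor, and A. M. Bruckstein, ``The sample complexity of dictionary learning,'' \emph{J. Mach. Learn. Res.}, vol.~12, 2011.

\bibitem{liu} T. Liu, D. Tao, and D. Xu, ``Dimensionality-dependent generalization bounds for $k$-dimensional coding schemes,'' arXiv:1601.00238, 2016.

\bibitem{jung} A. Jung, Y. C. Eldar, and N. G\"ortz, ``On the minimax risk of dictionary learning,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{bll} P. L. Bartlett, T. Linder, and G. Lugosi, ``The minimax distortion redundancy in empirical quantizer design,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{levrard} C. Levrard, ``Nonasymptotic bounds for vector quantization in Hilbert spaces,'' \emph{Ann. Statist.}, vol.~43, 2015.

\bibitem{bmp} F. Bach, J. Mairal, and J. Ponce, ``Convex sparse matrix factorizations,'' arXiv:0812.1869, 2008.

\bibitem{bach} F. Bach, ``Breaking the curse of dimensionality with convex neural networks,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2017.

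\bibitem{dorrell} W. Dorrell, ``How optimality structures sparse dictionaries: Theory for interpreting SAE representations,'' arXiv:2606.02385, 2026.

\bibitem{aep} A. Argyriou, T. Evgeniou, and M. Pontil, ``Convex multi-task feature learning,'' \emph{Mach. Learn.}, vol.~73, 2008.

\bibitem{lbw} W. S. Lee, P. L. Bartlett, and R. C. Williamson, ``The importance of convexity in learning with squared loss,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{mendelson} S. Mendelson, ``Lower bounds for the empirical minimization algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{blm} J. Bourgain, J. Lindenstrauss, and V. Milman, ``Approximation of zonoids by zonotopes,'' \emph{Acta Math.}, vol.~162, 1989.

\bibitem{matousek} J. Matou\v sek, ``Improved upper bounds for approximation by zonotopes,'' \emph{Acta Math.}, vol.~177, 1996.

\bibitem{llw} Y. Li, H. Lin, and D. P. Woodruff, ``The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines,'' \emph{Proc. SODA}, 2023.

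\bibitem{siegel} J. W. Siegel, ``Optimal approximation of zonoids and uniform approximation by shallow neural networks,'' arXiv:2307.15285, 2023.

\bibitem{hr} J.-C. H\"utter and P. Rigollet, ``Minimax estimation of smooth optimal transport maps,'' \emph{Ann. Statist.}, vol.~49, 2021.

\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{rubin} B. Rubin, ``Inversion of fractional integrals related to the spherical Radon transform,'' \emph{J. Funct. Anal.}, vol.~157, 1998.

\bibitem{sidak} Z. \v Sid\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, vol.~62, 1967.

\bibitem{cf} B. Chazelle and J. Friedman, ``A deterministic view of random sampling and its use in geometry,'' \emph{Combinatorica}, vol.~10, 1990.

\bibitem{vw} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

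\bibitem{bousquet} O. Bousquet, ``A Bennett concentration inequality and its application to suprema of empirical processes,'' \emph{C. R. Math. Acad. Sci. Paris}, vol.~334, 2002.

\end{thebibliography}
\end{document}
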